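\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Utility Change Point Detection without First Order Conditions: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the theorem of Aprem and Krishnamurthy that characterizes, by linear inequalities, the choices of an agent whose concave utility acquires a linear term at an unknown time.
We give a short proof that uses only the definition of concavity.
First, we observe that each multiplier in the inequalities has to satisfy only finitely many upper and lower bounds.
Second, we show that these bounds are compatible by mixing a cheaper response with a dearer one.
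The converse follows from Afriat's lower envelope.
No derivative, Lagrange multiplier rule or separating hyperplane is needed, so non-differentiable utilities, corner responses and zero budgets require no separate treatment.
Finally, the same argument determines exactly when the base utility can be chosen locally non-satiated.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Advertising or news can alter what the users of an online platform want.
An observer sees only their choices, and must decide from these whether, and when, preferences have shifted.
Revealed preference theory treats such questions without a parametric model of the utility.
Its input is a dataset
\begin{equation}
\mathcal{D}=\{(p_t,x_t): t=1,\dots,T\}
\label{eq:data}
\end{equation}
of probes $p_t\in\R^m_+$ and responses $x_t\in\R^m_+$.
Throughout, utilities are real valued functions on $\R^m_+$, a prime denotes transpose, and inequalities between vectors hold componentwise.

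\begin{definition}
\label{def:max}
An agent with utilities $u_1,\dots,u_T$ is a \emph{utility maximizer} if each $u_t$ is locally non-satiated\footnote{That is, every neighbourhood of every $x\in\R^m_+$ contains a point $y\in\R^m_+$ with $u_t(y)>u_t(x)$.} and $x_t$ maximizes $u_t$ over $\{x\in\R^m_+: p_t'x\le I_t\}$ for some budget $I_t\ge0$.
\end{definition}

For a utility that does not depend on $t$, the datasets that can arise were characterized by Afriat~\cite{Afr67}; see also Diewert~\cite{Die73} and Varian~\cite{Var82}.
Short proofs are given in~\cite{FST04,DLQ24}.
Adams, Blundell, Browning and Crawford~\cite{ABBC15} model changes of taste by linear perturbations of the utility.
Aprem and Krishnamurthy~\cite{AK16} let one such perturbation begin at an unknown time.
Their main result~\cite[Theorem~II.2]{AK16} tests each candidate time by a system of linear inequalities.

\subsection{The Problem: Finding the Multipliers}

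The system contains a positive multiplier $\lambda_t$ for each observation, and the work in proving its necessity lies in producing these numbers.
In~\cite{AK16} they come from the first order conditions for a differentiable utility at an interior optimum.
Recent proofs of related inequalities follow the same route; see~\cite[remarks after Theorem~1.2]{Kri25} and~\cite[Proposition~1]{BC26}.
The standard replacement for a general concave utility is the saddle point theorem, which rests on separating hyperplanes~\cite{Bor20}.

These tools produce a multiplier that is valid at every point of $\R^m_+$.
Our observation is that it need only be valid at $T+m$ points: the $T$ responses, and the $m$ unit steps from $x_t$.
Such a multiplier can be written down directly.

The ingredients are classical.
Comparing lower bounds with upper bounds is one step of Fourier--Motzkin elimination~\cite[Sec.~12.2]{Sch86}, and ordering them by convexity is the device in the one-dimensional step of the Hahn--Banach theorem~\cite[Theorem~3.2]{Rud91}.
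The envelope used for sufficiency is Afriat's, as adapted in~\cite{AK16}.
The contribution here is the finite proof of necessity, together with the precise treatment of non-satiation that it yields.

Sec.~\ref{sec:main} states the theorem and compares the proof with earlier ones.
Sec.~\ref{sec:examples} gives two datasets that explain the form of the statement, and Sec.~\ref{sec:conclusion} concludes.
The proofs are in the Appendix and rely on none of the cited results.

\section{Utility Change Point Detection}
\label{sec:main}

\subsection{System Model}

Fix a candidate change point $\tau$ and a vector $\alpha\in\R^m$.
In the model of~\cite{AK16}, the utility at time $t$ is
\begin{equation}
u_t(x)=v(x)+a_t'x,\qquad
a_t=\begin{cases}0 & t<\tau,\\ \alpha & t\ge\tau,\end{cases}
\label{eq:model}
\end{equation}
where the base utility $v$ is concave and nondecreasing.
Denote the extra cost and the gain of choosing $x$ instead of $x_t$ by
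\[
c_t(x)=p_t'(x-x_t),\qquad g_t(x)=u_t(x)-u_t(x_t).
\]
We call $\mathcal{D}$ \emph{consistent} with the model if, for some such $v$, all $t$ and all $x\in\R^m_+$,
\begin{equation}
\begin{aligned}
c_t(x)\le0&\implies g_t(x)\le0,\\
c_t(x)<0&\implies g_t(x)<0.
\end{aligned}
\label{eq:rational}
\end{equation}
In words, $x_t$ is optimal for the budget $p_t'x_t$, and nothing cheaper is as good.\footnote{These two properties are called rationalizability and cost-rationalizability in~\cite{PQ24}. The standard implication that follows is Proposition~1(a) there.}

Every utility maximizer satisfies~\eqref{eq:rational}.
The first line holds because $x$ is affordable.
For the second, non-satiation gives a point $y$ near $x$ with $c_t(y)<0$ and $g_t(x)<g_t(y)\le0$.

The following theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}[{\cite[Theorem~II.2]{AK16}}]
\label{thm:main}
For any $\tau$ and $\alpha$, the dataset~\eqref{eq:data} is consistent with the model~\eqref{eq:model} if and only if there are numbers $v_t$ and $\lambda_t>0$, $t=1,\dots,T$, such that for all $s$ and $i$,
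\begin{align}
v_s&\le v_t+\lambda_tp_t'(x_s-x_t) &&(t<\tau),\label{eq:I1}\\
v_s&\le v_t+(\lambda_tp_t-\alpha)'(x_s-x_t) &&(t\ge\tau),\label{eq:I2}\\
\alpha_i&\le\lambda_tp_t^i &&(t\ge\tau).\label{eq:I3}
\end{align}
\end{theorem}

The equivalence holds for each $\alpha$ separately.
Hence $\alpha$ may be treated as an unknown, with any restriction on it imposed on both sides.
The restriction in~\cite{AK16} is that all $\alpha_i$ are positive.

\subsection{Recovery of the base utility function}

Put $q_t=\lambda_tp_t-a_t$.
Since $q_t\ge0$ is automatic for $t<\tau$, the system~\eqref{eq:I1}--\eqref{eq:I3} reads
\begin{equation}
v_s\le v_t+q_t'(x_s-x_t),\qquad q_t\ge0\qquad(\forall s,t).
\label{eq:system}
\end{equation}
The base utility recovered from a solution is the same as in~\cite{AK16}:
\begin{equation}
\hat v(x)=\min_t\,\{v_t+q_t'(x-x_t)\}.
\label{eq:envelope}
\end{equation}
Monotonicity and local non-satiation are not distinguished in~\cite{AK16}.
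They can differ for $\hat v$, because~\eqref{eq:system} allows $q_t=0$.
The next statement, proved in Appendix~\ref{app:cor}, gives the theorem under the stronger reading.

\begin{corollary}
\label{cor:lns}
Let $\alpha\ge0$. The following are equivalent.
\begin{enumerate}
\item $\mathcal{D}$ is generated by a utility maximizer of the form~\eqref{eq:model} whose base utility is locally non-satiated.
\item The system~\eqref{eq:system} has a solution with $\lambda_t>0$ and $q_t\ne0$ for all $t$.
\end{enumerate}
\end{corollary}

For nonzero probes, the condition $q_t\ne0$ is automatic unless $\alpha$ is a positive multiple of some $p_t$ with $t\ge\tau$.
Sec.~\ref{sec:satiation} shows that it cannot be dropped in that case.

\subsection{Comparison with earlier proofs}

\begin{table*}[t]
\centering
\normalsize
\begin{tabular}{lll}
\toprule
Method & Source of the multipliers & Additional assumptions\\
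\midrule
Interior first order conditions~\cite{AK16} & Lagrange multiplier rule & Differentiability, interior responses\\
First order inequalities, as in~\cite{BC26} & Kuhn--Tucker theorem & Existence of (super)gradients\\
Saddle point~\cite{Bor20} & Separating hyperplane theorem & Positive budgets\\
This paper & Minimum of finitely many slopes & None\\
\bottomrule
\end{tabular}
\caption{Routes to the necessity of the inequalities.}
\label{tab:compare}
\end{table*}

Table~\ref{tab:compare} lists the routes to necessity.
Each earlier route quotes an existence theorem for multipliers.
Here that theorem is replaced by a single application of concavity, inequality~\eqref{eq:mix} below.
The three families~\eqref{eq:I1}--\eqref{eq:I3} then arise from one inequality evaluated at different points, and that inequality also gives sufficiency.
Neither direction separates $t<\tau$ from $t\ge\tau$.

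The additional assumptions in the table exclude agents that the model allows.
Take $m=2$ and $t<\tau$.
If $v$ is the sum of the two coordinates, $p_t=(1,2)$ and $I_t=1$, then $x_t=(1,0)$, and the gradient of $v$ is not a multiple of $p_t$.
If $v$ is the sum of their square roots and the budget is instead zero, then $x_t=0$, and no finite $\lambda$ satisfies $g_t\le\lambda c_t$ on all of $\R^2_+$.
A multiplier for finitely many points exists in both cases.

The combinatorial proofs of Afriat's theorem also avoid calculus, and the one in~\cite{DLQ24} also takes each multiplier to be an extreme slope.
However, they choose their own utility levels.
Applied before and after the change, they give two utilities whose difference need not be linear, so they do not yield Theorem~\ref{thm:main}.
Our argument keeps the agent's own levels $v_t=v(x_t)$.

\section{Numerical Examples}
\label{sec:examples}

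Both examples have $m=2$, $T=4$ and $\tau=3$.
Neither is needed for the proofs.

\subsection{A dataset that forces satiation}
\label{sec:satiation}

Consider
\[
\begin{array}{c|cccc}
t&1&2&3&4\\ \hline
p_t&(2,1)&(1,2)&(1,1)&(1,1)\\
x_t&(1,1)&(1,1)&(0,3)&(3,0)
\end{array}
\]
The system is solved by $v_t=0$, $\lambda_t=1$ and $\alpha=(1,1)$, for which $q_3=q_4=0$.

Now let $v$ be nondecreasing, let $\alpha$ be arbitrary, and suppose that the four responses are optimal.
Times $1$ and $2$ give $v(x_3)\le v(1,1)$ and $v(x_4)\le v(1,1)$.
The midpoint $y=(3/2,3/2)$ of $x_3$ and $x_4$ is affordable at times $3$ and $4$.
On adding these two comparisons the terms in $\alpha$ cancel, leaving
\[
2v(y)\le v(x_3)+v(x_4)\le 2v(1,1).
\]
Thus $v\le v(1,1)$ on the neighbourhood $\{x: x\le y\}$ of $(1,1)$, and $v$ is not locally non-satiated.

Moving the change point does not help.
For $\tau\ne3$, one of the pairs of times $\{1,3\}$ and $\{2,4\}$ shares a utility.
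This contradicts~\eqref{eq:rational}, since $c_1(x_3)=c_2(x_4)=0$ and $c_3(x_1)=c_4(x_2)=-1$.
Therefore~\eqref{eq:I1}--\eqref{eq:I3} alone cannot guarantee a locally non-satiated base utility, which is why Theorem~\ref{thm:main} is phrased through~\eqref{eq:rational}.

\subsection{The sign of the perturbation}

Consider
\[
\begin{array}{c|cccc}
t&1&2&3&4\\ \hline
p_t&(2,1)&(1,2)&(2,1)&(1,2)\\
x_t&(0,3)&(3,0)&(1,1)&(1,1)
\end{array}
\]
The system is solved by $v_t=0$, $\lambda_t=1$ and $\alpha=0$.
In any solution, adding the two inequalities that link times $1$ and $3$ gives $2\alpha_2\le\alpha_1$.
Times $2$ and $4$ likewise give $2\alpha_1\le\alpha_2$, so $\alpha_1+\alpha_2\le0$.
Hence a test for a positive perturbation must include positivity among its constraints.

\section{Conclusion}
\label{sec:conclusion}

The change point theorem of Aprem and Krishnamurthy follows from a comparison of finitely many slopes in one direction, and from a minimum of finitely many affine functions in the other.
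The proof never uses the particular form of the vectors $a_t$.
Consequently~\eqref{eq:system} also characterizes consistency for several change points, and for perturbations that vary at every observation, as in models of taste change~\cite{ABBC15}.

\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

For any $v$ and $\lambda_t$, rearranging terms gives
\begin{equation}
g_t(x)\le\lambda_tc_t(x)\iff v(x)\le v(x_t)+q_t'(x-x_t).
\label{eq:key}
\end{equation}

\emph{Necessary Condition:}
Fix $t$, and write $c=c_t$ and $g=g_t$.
With $e_i$ the unit vectors, we seek $\lambda_t>0$ such that $g\le\lambda_tc$ on
\[
F=\{x_1,\dots,x_T,\;x_t+e_1,\dots,x_t+e_m\}.
\]
By~\eqref{eq:rational}, points with $c=0$ impose no condition.
A point $y$ with $c(y)<0$ imposes the upper bound $\lambda_t\le g(y)/c(y)$, which is positive by~\eqref{eq:rational}.
A point $z$ with $c(z)>0$ imposes the lower bound $\lambda_t\ge g(z)/c(z)$.
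For any such $y$ and $z$, the convex combination
\[
w=\frac{c(z)\,y-c(y)\,z}{c(z)-c(y)}
\]
has $c(w)=0$. So, by concavity and~\eqref{eq:rational},
\begin{equation}
\frac{c(z)g(y)-c(y)g(z)}{c(z)-c(y)}\le g(w)\le0,
\label{eq:mix}
\end{equation}
whence $g(z)/c(z)\le g(y)/c(y)$.
We may therefore take $\lambda_t$ to be the smallest of the finitely many upper bounds, or any large enough number if there are none.

Set $v_s=v(x_s)$ for all $s$.
Then~\eqref{eq:key} at $x_s$ gives the first inequality of~\eqref{eq:system}.
At $x_t+e_i$ it gives $q_t^i\ge v(x_t+e_i)-v(x_t)\ge0$, which is the second.

\emph{Sufficient Condition:}
Take $v=\hat v$ from~\eqref{eq:envelope}.
As a minimum of nondecreasing affine functions, it is nondecreasing and concave.
At $x_s$, every term of the minimum is at least $v_s$ by~\eqref{eq:system}, and term $s$ equals $v_s$, so $v(x_s)=v_s$.
Bounding the minimum by term $t$ now gives the right side of~\eqref{eq:key} for every $x$.
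Thus $g_t\le\lambda_tc_t$ with $\lambda_t>0$, and~\eqref{eq:rational} follows.\qed

\section{Proof of Corollary~\ref{cor:lns}}
\label{app:cor}

Assume the first statement, so that~\eqref{eq:rational} holds.
In the proof of necessity, add to $F$ a point $z$ with $v(z)>v(x_t)$.
Then~\eqref{eq:key} gives $q_t'(z-x_t)>0$, so $q_t\ne0$.

Conversely, suppose that every $q_t$ is nonnegative and nonzero.
Each term of~\eqref{eq:envelope} increases strictly in the direction $(1,\dots,1)$.
So does $\hat v$, and so does each $u_t(x)=\hat v(x)+a_t'x$, since $a_t\ge0$.
These functions are therefore locally non-satiated.
By the proof of sufficiency, $x_t$ maximizes $u_t$ for the budget $I_t=p_t'x_t$.\qed

\begin{thebibliography}{13}

\bibitem{Afr67}
S.~N. Afriat, ``The construction of utility functions from expenditure data,'' \emph{International Economic Review}, vol.~8, no.~1, pp.~67--77, 1967.

\bibitem{Die73}
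W.~E. Diewert, ``Afriat and revealed preference theory,'' \emph{Review of Economic Studies}, vol.~40, no.~3, pp.~419--425, 1973.

\bibitem{Var82}
H.~R. Varian, ``The nonparametric approach to demand analysis,'' \emph{Econometrica}, vol.~50, no.~4, pp.~945--973, 1982.

\bibitem{FST04}
A.~Fostel, H.~E. Scarf, and M.~J. Todd, ``Two new proofs of Afriat's theorem,'' \emph{Economic Theory}, vol.~24, pp.~211--219, 2004.

\bibitem{DLQ24}
P.~Dziewulski, J.~Lanier, and J.~K.-H. Quah, ``Revealed preference and revealed preference cycles: a survey,'' arXiv:2405.08459, 2024.

\bibitem{ABBC15}
A.~Adams, R.~Blundell, M.~Browning, and I.~Crawford, ``Prices versus preferences: taste change and revealed preference,'' IFS Working Paper W15/11, 2015.

\bibitem{AK16}
A.~Aprem and V.~Krishnamurthy, ``Utility change point detection in online social media: a revealed preference framework,'' arXiv:1612.05368, 2016.

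\bibitem{Kri25}
V.~Krishnamurthy, ``Inverse reinforcement learning using revealed preferences and passive stochastic optimization,'' arXiv:2507.04396, 2025.

\bibitem{BC26}
L.~Blow and I.~Crawford, ``Observable consequences of mental accounting,'' arXiv:2607.17741, 2026.

\bibitem{Bor20}
K.~C. Border, ``Constrained optima and Lagrangean saddlepoints,'' Topic~10 of \emph{Convex Analysis and Economic Theory}, Ec~181 lecture notes, Caltech, 2019--2020.

\bibitem{Sch86}
A.~Schrijver, \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{Rud91}
W.~Rudin, \emph{Functional Analysis}, 2nd~ed. McGraw-Hill, 1991.

\bibitem{PQ24}
M.~Polisson and J.~K.-H. Quah, ``Rationalizability, cost-rationalizability, and Afriat's efficiency index,'' arXiv:2406.10136, 2024.

\end{thebibliography}

\end{document}
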